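# Spatial variation in mortality can make any game without a boundary Nash equilibrium permanent

Claude

*Autonomous unpublished manuscript*

**Keywords:** evolutionary game theory, replicator dynamics, permanence, non-transitive interactions, spatial heterogeneity, metacommunity dynamics

**Abstract.** A community can lose species even though each of its boundary equilibria can be invaded. For the rock–paper–scissors game, Schreiber and Killingback showed that dispersal in a heterogeneous landscape can prevent this loss. In their patch model, we determine exactly which games can be rescued by a landscape that favors no strategy anywhere. A game with positive payoffs and any number of strategies is robustly permanent on some finite landscape with the same payoffs in every patch if and only if it has no Nash equilibrium on the boundary of the simplex. It suffices to lower mortality in one patch of a suitably designed dispersal network. For these games, the interior Nash equilibrium can be made globally stable if and only if its Jacobian has no positive real eigenvalue. Almost surely, the permanence criterion is also exact on all sufficiently large random landscapes with lognormal mortalities and lognormal long-range dispersal weights. When payoffs vary in space, finitely many copies of a landscape, differing in overall mortality, can be coupled into a robustly permanent metacommunity if and only if every boundary equilibrium can be invaded. The proofs give no bound on the number of patches required.

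**Author's Summary:** Ecologists often assess coexistence by asking whether every incomplete community at equilibrium can be invaded. This test can fail when populations cycle. We show that, in a model of competition for space, the test identifies exactly those communities that can robustly coexist in some landscape whose patches differ only in how quickly individuals are replaced. No species needs a favorable habitat or a dispersal advantage, although the landscape may have to be very large.

## Introduction

For a community to persist robustly, every equilibrium lacking some species must be open to invasion by one of them. In evolutionary game theory, this says that no Nash equilibrium lies on the boundary of the simplex (Hofbauer and Sigmund, 1998). The condition is not sufficient. Three cyclic competitors satisfy it and may nonetheless approach a heteroclinic cycle on the boundary (May and Leonard, 1975). With more species, periodic and chaotic subcommunities become possible. Accordingly, general permanence criteria involve invasion rates at all invariant measures on the boundary (Hofbauer and Schreiber, 2010), and criteria that use only the signs of these rates assume that the graph of invasions has no cycles (Hofbauer and Schreiber, 2022). This assumption fails for many intransitive networks of the kind studied by Allesina and Levine (2011).

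Spatial structure can change the outcome. Hofbauer and Schreiber (2010) observed that weak dispersal can maintain three cyclic competitors that would be lost from every isolated patch. Schreiber and Killingback (2012) introduced a metacommunity model for arbitrary games and characterized its permanence for rock–paper–scissors. Roth and Schreiber (2014) treated that game in fluctuating environments. These analyses use the fact that the boundary dynamics reduce to one cycle of three equilibria. For large communities with random interactions, simulations and statistical-physics calculations indicate that dispersal can maintain high diversity (Roy et al., 2020; Pearce et al., 2020; Al-Hiyasat et al., 2026). Chacón et al. (2026) found that a seed bank locally stabilizes the zero-sum rock–paper–scissors game, and simulated larger tournaments. This work leaves open which communities a landscape can rescue.

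Here we answer that question in the model of Schreiber and Killingback. When payoffs are the same everywhere, a boundary Nash equilibrium is the only obstruction to robust permanence that cannot be removed by a choice of dispersal network and mortality rates. We need no genericity assumption and no information about the boundary dynamics away from equilibria. We also determine when the rescued community can be made globally stable, show that a class of large random landscapes achieves the rescue, and extend the criterion to spatially varying payoffs.

## Model and Methods

### Evolutionary games in space

There are $k\ge2$ strategies and $n$ fully occupied patches. The frequencies in patch $r$ form a vector $x^r$ in the probability simplex $\Delta\subset\mathbb R^k$. Patch $r$ has a payoff matrix $A(r)$ with positive entries and a mortality rate $m^r>0$. A fraction $d_{sr}$ of the offspring born in patch $s$ settle in patch $r$, where they compete by lottery for vacant sites. The matrix $D=(d_{sr})$ is stochastic and primitive. The dynamics are

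$$
\frac{dx^r}{dt}=m^r\big(\Pi^r(x)-x^r\big),\qquad
\Pi_i^r(x)=\frac{\sum_s d_{sr}\,x_i^s\,(A(s)x^s)_i}{\sum_s d_{sr}\;x^s\cdot A(s)x^s}. \tag{1}
$$

Neither mortality nor dispersal depends on the strategy. For a single patch with payoff matrix $A$, the model is a time change of the replicator equation:

$$
\frac{dx_i}{dt}=m\,x_i\left(\frac{(Ax)_i}{x\cdot Ax}-1\right). \tag{2}
$$

### Analytical methods

The metacommunity is *permanent* if there is $\rho>0$ such that $x_i^r(t)\ge\rho$ for all $i,r$ and all large $t$, whenever every strategy is initially present somewhere. It is *robustly permanent* if it stays permanent under all sufficiently small changes of $A(r)$, $D$ and $m^r$.

A *boundary equilibrium* is an equilibrium at which some strategy is absent from every patch. The *invasion rate* of a missing strategy is the largest real part of the eigenvalues of its linearized dynamics. The equilibrium is *invadable* if some invasion rate is positive. A *Nash equilibrium* of $A$ is a point $p\in\Delta$ with $(Ap)_i\le p\cdot Ap$ for all $i$.

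Our constructions use one patch with slow turnover. It seeds a network of fast patches, all of which send offspring back to it. The slow patch limits the rate at which any strategy can decline, as long-lived adults do in the storage effect (Chesson and Warner, 1981). The fast patches carry out successive rounds of selection and mixing. The main step is to show that a single finite network amplifies some rare strategy by a prescribed factor at *every* composition near the boundary (Appendices B and C).

## Results

### Local coexistence

For (2), the boundary equilibria that are not invadable are the boundary Nash equilibria. Suppose there are none. Then $A$ has a unique Nash equilibrium $p$, it is interior, and the Jacobian $J$ of (2) at $p$ is nonsingular on the tangent space of $\Delta$. Indeed, a Nash equilibrium always exists. A second one, or a null vector of $J$, would give a line through $p$ on which all strategies earn equal payoffs. This line would meet the boundary at a Nash equilibrium.

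Even so, (2) need not be permanent. In that case dispersal among identical patches cannot produce permanence, since spatially uniform states continue to obey (2).

### Metacommunity coexistence

**Analytical results.** Variation in mortality alone is enough.

**Theorem 1.** *For a $k\times k$ matrix $A$ with positive entries, the following are equivalent.*

*(a) $A$ has no Nash equilibrium on the boundary of $\Delta$.*

*(b) Some metacommunity with $A(r)=A$ for all $r$ is robustly permanent.*

*(c) There is a dispersal matrix $D$ such that the metacommunity with $A(r)=A$ for all $r$, mortality $\varepsilon$ in one patch and mortality $1$ in all others is robustly permanent for every sufficiently small $\varepsilon>0$.*

*In (b), the dispersal matrix can be taken to be doubly stochastic.*

In simulations, Schreiber and Killingback saw oscillations disappear at intermediate dispersal rates. The next result identifies the games for which some landscape with uniform payoffs has this effect globally.

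**Theorem 2.** *Suppose $A$ satisfies (a), and let $p$ and $J$ be as above.*

*(i) If $J$ has no positive real eigenvalue, then $D$ in (c) can be chosen so that, for all small $\varepsilon$, the state $x^r\equiv p$ is linearly stable and attracts every solution in which all strategies are initially present.*

*(ii) If $J$ has a positive real eigenvalue, then this state is unstable in every metacommunity with $A(r)=A$ for all $r$.*

The networks in these theorems are designed for the game. For permanence, a large random landscape will also do. Place a patch at each site of $\Lambda_L=\{-L,\dots,L\}^2$, and fix a summable kernel $\kappa:\mathbb Z^2\to(0,\infty)$. Let $(m^r)$ and $(\xi_{sr})$, for $r,s\in\mathbb Z^2$, be two independent families of i.i.d. lognormal variables with positive variances. On $\Lambda_L$, set

$$
d_{sr}=\frac{\kappa(r-s)\,\xi_{sr}}{\sum_{r'\in\Lambda_L}\kappa(r'-s)\,\xi_{sr'}},\qquad A(r)=A .
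$$

**Theorem 3.** *With probability one, the following holds simultaneously for all $k$ and all positive $k\times k$ matrices $A$. If $A$ satisfies (a), there are $L_0$ and $\rho>0$ such that, for every $L\ge L_0$, the metacommunity on $\Lambda_L$ is robustly permanent, and the spatially averaged frequency of each strategy eventually stays above $\rho$ whenever all strategies are initially present. If $A$ violates (a), the metacommunity is robustly permanent for no $L$.*

Finally, consider an arbitrary metacommunity (1). A *replication* of it consists of regions $\alpha=0,\dots,N$, each containing a copy of the $n$ patches. It is specified by a primitive stochastic matrix $W$ and numbers $\mu^\alpha>0$. Patch $s$ of region $\alpha$ has payoffs $A(s)$ and mortality $\mu^\alpha m^s$, and it sends a fraction $W_{\alpha\beta}d_{sr}$ of its offspring to patch $r$ of region $\beta$.

**Theorem 4.** *A metacommunity (1) has a robustly permanent replication if and only if all of its boundary equilibria are invadable. In that case there is a matrix $W$ that works with $\mu^1=\dots=\mu^N=1$ and every sufficiently small $\mu^0=\varepsilon$.*

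Necessity in Theorems 1, 3 and 4 is proved in Appendix A. Sufficiency in Theorems 1 and 4 is proved in Appendices B–D. Theorem 2 is proved in Appendix E, and the rest of Theorem 3 in Appendix F.

**Examples.** Write $A=a+A_0$, where the constant $a$ makes all entries positive. Up to a positive factor, the eigenvalues of $J$ are those of $\operatorname{diag}(p)A_0$ after removing the eigenvalue $v=p\cdot A_0p$ that belongs to $p$.

Every rock–paper–scissors game satisfies (a). Here $A_0$ has zero diagonal, and opposite off-diagonal entries have opposite signs. Thus $\operatorname{diag}(p)A_0$ has trace zero and positive principal $2\times2$ minors. Its two remaining eigenvalues have sum $-v$ and product greater than $v^2$, so they are not real, and Theorem 2(i) applies.

Next let $k=2h+1$, and let strategy $i$ beat $i+1,\dots,i+h$ modulo $k$. Winners gain $b>0$ and losers pay $c>0$. If $x_j=0$, then

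$$
(Ax)_{j+h}-(Ax)_{j+h+1}=c\,x_{j+h}+b\,x_{j+h+1}.
$$

At a Nash equilibrium, $x_j=0$ therefore forces $x_{j+h+1}=0$. Since $h+1$ is coprime to $k$, condition (a) holds, and $p$ is uniform. The eigenvalues of $J$ are positive multiples of $b\chi-c\bar\chi$, where $\chi=\omega+\dots+\omega^h=-1/(1+\omega^h)$ and $\omega\ne1$ is a $k$th root of unity. None is real, so some landscape makes $p$ globally stable. By contrast, in an isolated patch the derivative of $\sum_i\log x_i$ is a positive multiple of $(b-c)\|x-p\|^2$. When $c>b$, every interior solution of (2) other than $p$ approaches the boundary.

Case (ii) of Theorem 2 also occurs. Let $A_0$ have rows $1000(-2,-1,-9,12)$, $1000(-9,-2,-1,12)$, $(-1,-9,-2,12)$ and $(0,0,0,0)$. Strategy 4 invades whenever it is absent. It has no equilibrium with exactly two other strategies, and its equilibria with at most one other are invadable. Hence (a) holds, with $p$ uniform and $v=0$. The characteristic polynomial of the upper left $3\times3$ block is negative at $500$, so $J$ has a positive eigenvalue. This community can be made permanent, but its Nash equilibrium cannot be stabilized.

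## Discussion

Whether a given patch maintains a community can depend on all the cycles and chaotic sets of its subcommunities. Whether *some* landscape with the same payoffs maintains it robustly depends only on equilibria, and can be decided by solving finitely many systems of linear inequalities. The proofs of Theorems 1, 3 and 4 use only that payoffs are positive and continuously differentiable functions of the frequencies. They therefore also cover higher-order interactions.

Theorem 2 is related to work in control theory. Auxiliary states with freely designed linear feedback can locally stabilize isolated completely mixed equilibria (Toonsi and Shamma, 2023), and convex combinations of past states have been used to stabilize fixed points of maps (Dmitrishin and Khamitova, 2013). The obstruction in part (ii) resembles known limitations of delayed feedback (Nakajima, 1997; de Wolff and Schneider, 2021). In part (i), the only feedback is the passive mixing of offspring, and the conclusion is global.

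The results are qualitative. We have no estimate of the number of patches or of the minimal frequencies. The designed networks are strongly directional, and Theorem 3 relies on local configurations that may be extremely rare. It remains open how many patches are needed, and whether the criterion is the same for symmetric or nearest-neighbor dispersal.

## Appendix A. Notation and necessity

Inequalities between vectors or matrices are entrywise, primes on maps denote derivatives, and $\operatorname{spr}$ is the spectral radius. For a nonnegative array $u=(u_i^r)$, write $u_i=(u_i^r)_r$, $|u_i|=\sum_r u_i^r$ and $P(u)=\prod_i|u_i|$. Define

$$
\Phi(x)_i^r=\sum_s d_{sr}x_i^s(A(s)x^s)_i,\qquad \pi(u)_i^r=\frac{u_i^r}{\sum_j u_j^r},
$$

so that $\Pi=\pi\circ\Phi$. Choose $0<\underline u<\bar u$ so that all totals $\sum_i\Phi(x)_i^r$, for $x\in\Delta^n$, lie strictly between them. Let

$$
X=\Big\{u\ge0:\ \underline u\le\sum_i u_i^r\le\bar u\text{ for all }r\Big\},\qquad X_0=\{u\in X:P(u)=0\}.
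$$

The smooth map $F=\Phi\circ\pi$ sends the compact convex set $X$ into itself, and

$$
F(u)_i=B_i(u)u_i,\qquad B_i(u)_{rs}=\frac{d_{sr}\,(A(s)u^s)_i}{\big(\sum_j u_j^s\big)^2}.
$$

Each $B_i(u)$ has the zero pattern of $D^T$. There is $c_0\in(0,1)$ such that $\Phi$ on $\Delta^n$, and $\pi$ and $F$ on $X$, change the total of each strategy by a factor between $c_0$ and $1/c_0$.

Equilibria $x$ of (1) correspond to fixed points $u=\Phi(x)$ of $F$. The linearized dynamics of a missing strategy $j$ have the matrix $\operatorname{diag}(m^r)(C_j-I)$, where $C_j$ is conjugate to $B_j(u)$ by a positive diagonal matrix. Applying this matrix to the Perron vector of $C_j$ shows that the invasion rate has the sign of $\operatorname{spr}B_j(u)-1$. So if all boundary equilibria are invadable, then

$$
\max_j\operatorname{spr}B_j(u)>1\quad\text{at every fixed point }u\in X_0\text{ of }F. \tag{A1}
$$

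**Necessity.** The argument is standard (compare Hofbauer and Schreiber, 2010). Suppose a boundary equilibrium $x$ is not invadable. Multiply the payoffs of the missing strategies by a factor slightly less than one. Then $x$ remains an equilibrium and all invasion rates become negative. The Jacobian is block triangular, so its stable subspace projects onto the coordinates of the missing strategies. The local stable manifold therefore contains points near $x$ at which all these coordinates are positive. By primitivity, the other coordinates are positive too. Hence an interior solution converges to $x$, and the original metacommunity is not robustly permanent.

Copying $x$ to every region gives an equilibrium of any replication. There, $C_j$ is replaced by its Kronecker product with a stochastic matrix, so its spectral radius is unchanged. This proves necessity in Theorem 4. A metacommunity with $A(r)\equiv A$ is a replication of (2), so necessity in Theorems 1 and 3 follows. ∎

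## Appendix B. Stabilization by mixing

Mixing allows only nonnegative weights, so it cannot stabilize every fixed point. The next lemma shows that it can always stabilize at least one.

**Lemma B.** *Let $K\subset\mathbb R^d$ be compact and convex with nonempty interior $K^\circ$. Let $f:K\to K^\circ$ be continuous, and $C^1$ on $K^\circ$. Let $\mathcal H$ be the smallest convex set of maps $K^\circ\to K^\circ$ that contains the identity and the constants and is closed under $h\mapsto f\circ h$. Then $f$ has a fixed point $q$ such that, for every $\delta\in(0,1)$, some $h\in\mathcal H$ satisfies*

$$
h(q)=q,\qquad \operatorname{spr}\big((1-\delta)f'(q)+\delta h'(q)\big)<1 .
$$

*Proof.* **Step 1: a dichotomy.** Let $\mathcal S$ consist of all nonnegative linear combinations of $I$ and of finite products of the matrices $f'(z)$, $z\in K^\circ$. Choose a maximal chain $0=V_0\subsetneq\dots\subsetneq V_l=\mathbb R^d$ of $\mathcal S$-invariant subspaces. Call a factor $V_a/V_{a-1}$ *ordered* if $\mathcal S$ preserves a closed, convex, pointed cone with nonempty interior in it.

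If a factor $U$ is unordered, then $\mathcal Sv=U$ for every nonzero $v\in U$. To see this, let $C$ be the closure of the cone $\mathcal Sv$. The subspaces $C-C$ and $C\cap(-C)$ are invariant, so each is $0$ or $U$. The first is $U$. The second cannot be $0$, since $U$ would then be ordered. Thus the convex set $\mathcal Sv$ is dense in $U$, and so equals $U$.

It follows that some $T\in\mathcal S$ acts as $-I$ on all unordered factors. Choose $T\in\mathcal S$ to minimize the sum of the ranks of $I+T$ on these factors. If the range of $I+T$ in one of them contained $v\neq0$, we could choose $S\in\mathcal S$ with $Sv=-v$. Then $(I+S)(I+T)\in I+\mathcal S$ would have a smaller sum of ranks.

**Step 2: monotone maps.** Suppose that a map $\varphi$ satisfies the hypotheses on $f$, and that all its derivatives preserve a cone $C$ of the kind above. We show that $\varphi$ has a fixed point at which $\operatorname{spr}\varphi'\le1$. This is a version of a familiar fact about order-preserving maps (Dancer and Hess, 1991).

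Take $e\in\operatorname{int}C$ and a linear functional $\ell$ that is positive on $C\setminus\{0\}$. For small $\tau>0$, the map $\varphi_\tau(z)=\varphi(z)+\tau\ell(z)e$ sends $K$ into $K^\circ$ and preserves the order defined by $C$. By Brouwer's theorem it has fixed points. Let $z_\tau$ be one that maximizes $\ell$.

The spectral radius $\lambda$ of $\varphi_\tau'(z_\tau)$ has an eigenvector $v\in C$, by the Perron–Frobenius theorem for cones (Berman and Plemmons, 1994, Chapter 1). Since $\lambda v=\varphi'(z_\tau)v+\tau\ell(v)e$, the vector $v$ is interior to $C$. If $\lambda>1$, then $z=z_\tau+sv$ satisfies $\varphi_\tau(z)-z\in C$ for small $s>0$. The orbit of $z$ is then increasing and bounded, so it converges to a fixed point with a larger value of $\ell$. This is impossible, so $\lambda\le1$. A limit point of $z_\tau$ as $\tau\to0$ is the required fixed point.

**Step 3: choice of $q$.** We construct affine spaces $\mathbb R^d=E_l\supset\dots\supset E_0$ such that $E_a$ is a translate of $V_a$, meets $K^\circ$, and contains $f(K\cap E_a)$.

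Suppose $E_a$ is given. Integrating $f'$ along segments shows that $z-\tilde z\in V_{a-1}$ implies $f(z)-f(\tilde z)\in V_{a-1}$. So $f$ induces a continuous map $\varphi$ on the image of $K\cap E_a$ in $E_a/V_{a-1}$. This image is compact and convex, and its interior is the image of $K^\circ\cap E_a$. The map $\varphi$ takes values in that interior and is $C^1$ there, with derivatives induced by the matrices $f'(z)$. Let $E_{a-1}$ be the coset given by a fixed point of $\varphi$. Choose it by Step 2 if the factor is ordered, and by Brouwer's theorem otherwise.

Then $E_0=\{q\}$, where $f(q)=q\in K^\circ$. The matrix $L=f'(q)$ has spectral radius at most one on every ordered factor.

**Step 4: available derivatives.** The class $\mathcal H$ is closed under composition. Hence $\mathcal J=\{h'(q):h\in\mathcal H,\ h(q)=q\}$ is convex, is closed under products, and contains $0$, $I$ and $L$. For $w\in K^\circ$ and small $s>0$, the maps

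$$
h_1(z)=w+s(z-q),\qquad h_2(z)=q+s(z-f(w))
$$

are convex combinations of the identity and a constant in $K^\circ$. The map $h_2\circ f\circ h_1$ fixes $q$ and has derivative $s^2f'(w)$ there. Therefore every element of $\mathcal S$ has a positive multiple in $\mathcal J$. In particular, $T$ does.

**Step 5: the feedback.** For each integer $\nu\geq1$, let $\psi_\nu$ be the Lagrange interpolation polynomial on the distinct eigenvalues $\lambda$ of $L$ with

$$
\psi_\nu(\lambda)=-\frac{1-\delta}{\delta}\,\lambda^{1-\nu}\ \text{ if }|\lambda|>1,\qquad \psi_\nu(\lambda)=0\ \text{ if }|\lambda|\le1 .
$$

It is real, has degree less than $d$, and its coefficients tend to zero exponentially in $\nu$. Separate its positive and negative coefficients to write $\psi_\nu=\psi_\nu^+-\psi_\nu^-$. By Step 4,

$$
M_\nu=\big(\psi_\nu^+(L)+T\psi_\nu^-(L)\big)L^\nu
$$

belongs to $\mathcal J$ for large $\nu$.

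The matrix $(1-\delta)L+\delta M_\nu$ preserves the chain, so its spectrum can be computed factor by factor. On an unordered factor it equals $(1-\delta)L+\delta\psi_\nu(L)L^\nu$. Its eigenvalues there are $0$ or $(1-\delta)\lambda$ with $|\lambda|\le1$. On an ordered factor, $L^\nu$ grows at most polynomially, so $M_\nu\to0$ and the spectral radius tends to a limit at most $1-\delta$. Any large $\nu$ gives the required $h$. ∎

## Appendix C. Amplification of rare strategies

A *cascade* is a map $X\to X$ obtained from the identity by finitely many operations of two kinds: replacing $G$ by $F\circ G$, and taking convex combinations. Cascades are smooth, are closed under composition, and preserve the set of strategies present.

For $u\in X$, the values $G(u)$ of all cascades form a convex set that $F$ maps into itself. Let $K(u)$ be its closure and $E(u)$ its affine hull. A convex set contains the relative interior of its closure. So every point in the relative interior of $K(u)$ equals $G(u)$ for some cascade $G$.

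**Proposition C.** *Assume (A1). For every $M$ there are a cascade $G$ and $\sigma>0$ such that*

$$
\max_i\frac{|G(u)_i|}{|u_i|}\ge M\quad\text{whenever }u\in X\text{ and }0<P(u)\le\sigma. \tag{C1}
$$

*Proof.* To each expression for a cascade attach continuous nonnegative matrices $\Gamma_i^G(u)$ with $G(u)_i=\Gamma_i^G(u)u_i$. The identity gets $I$, convex combinations get convex combinations, and $\Gamma_i^{F\circ G}(u)=B_i(G(u))\Gamma_i^G(u)$. Let $\gamma_i^G(u)>0$ be the smallest column sum of $\Gamma_i^G(u)$, and put $\gamma^G=\max_i\gamma_i^G$. Then $|G(u)_i|\ge\gamma_i^G(u)|u_i|$. By continuity and compactness, it suffices to find $G$ with $\gamma^G>M$ on $X_0$.

By (A1) and compactness, there is $\delta\in(0,1)$ such that

$$
(1-\delta)^3\max_j\operatorname{spr}B_j(z)>1\quad\text{if }z\in X_0\text{ and }\|F(z)-z\|\le\delta\operatorname{diam}X. \tag{C2}
$$

Partition $X_0$ into the sets $Z_d=\{u\in X_0:\dim E(u)=d\}$.

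**Claim.** *Each $u_0\in Z_d$ has a neighborhood $O$ relative to $Z_d$ such that $\sup_G\inf_{u\in O}\gamma^G(u)=\infty$.*

Let $K=K(u_0)\subset X_0$, and let $K^\circ$ be its interior in $E(u_0)$. Fix $w\in K^\circ$. The map $f=(1-\delta)F+\delta w$ sends $K$ into $K^\circ$. Take $q$ and $h$ from Lemma B. (If $d=0$, take $q=u_0$ and $h$ constant.) Since $F(q)-q=\delta(F(q)-w)$, condition (C2) gives a strategy $j$ with

$$
\lambda:=(1-\delta)^3\operatorname{spr}B_j(q)>1 .
$$

The map $(1-\delta)f+\delta h$ is built from its argument $z$ and finitely many constants in $K^\circ$, using $F$ and convex combinations. Each constant is the value of some cascade at $u_0$. Replace it by the value of that cascade at $u$. This produces a Lipschitz map $H:X\times X\to X$ with $H(z,u_0)=(1-\delta)f(z)+\delta h(z)$ on $K^\circ$. Choose a cascade $G_0$ with $G_0(u_0)=q$, and define

$$
G_{t+1}(u)=H(G_t(u),u).
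$$

Each $G_{t+1}$ is a cascade. It is a convex combination in which $F\circ G_t$ has weight $(1-\delta)^2$.

By Lemma B, we can choose a norm, a radius $\varrho>0$ and $\theta<1$ such that every $z\in E(u_0)$ within $2\varrho$ of $q$ lies in $K^\circ$ and satisfies $\|H(z,u_0)-q\|\le\theta\|z-q\|$. Decrease $\varrho$ so that $B_j(z)\ge(1-\delta)B_j(q)$ for all $z\in X$ within $\varrho$ of $q$.

Choose $d+1$ cascades whose values at $u_0$ are affinely independent. For $u\in Z_d$ near $u_0$, their values at $u$ form an affine basis of $E(u)$, in which points of $X\cap E(u)$ have uniformly bounded coordinates. Hence every $z\in X\cap E(u)$ lies within $C\|u-u_0\|$ of $E(u_0)$, for a constant $C$. If also $\|z-q\|\le\varrho$, comparison with this nearby point of $E(u_0)$ gives

$$
\|H(z,u)-q\|\le\theta\varrho+\tilde C\|u-u_0\|
$$

for another constant $\tilde C$.

Choose $O$ so small that, for $u\in O$, the right side is at most $\varrho$ and $\|G_0(u)-q\|\le\varrho$. Since $G_t(u)\in X\cap E(u)$, induction gives $\|G_t(u)-q\|\le\varrho$ for all $t$ and all $u\in O$. Therefore

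$$
\Gamma_j^{G_{t+1}}(u)\ge(1-\delta)^3B_j(q)\,\Gamma_j^{G_t}(u).
$$

Multiplying by the positive left Perron vector of $B_j(q)$ shows that $\gamma_j^{G_t}\ge c\lambda^t$ on $O$ for some $c>0$. This proves the claim.

Each $Z_d$ is a separable metric space, so countably many such neighborhoods $O_1,O_2,\dots$ cover $X_0$. Choose cascades $G^{(l)}$ with $\gamma^{G^{(l)}}>2^lM$ on $O_l$. The sets $\{\gamma^{G^{(l)}}>2^lM\}$ are open in $X$ and cover the compact set $X_0$, so finitely many of them do. Mix the corresponding cascades with weights $2^{-l}$, and give the remaining weight to the identity. The resulting cascade has $\gamma^G>M$ on $X_0$. ∎

## Appendix D. Permanence

**The landscape of a cascade.** Let $G$ be a cascade. Listing the applications of $F$ in $F\circ G$ in their order of evaluation gives maps

$$
U_0=\mathrm{id},\qquad U_\beta=F\circ\sum_{\alpha<\beta}w_{\alpha\beta}U_\alpha\quad(1\le\beta\le N),
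$$

where $w_{\alpha\beta}\ge0$ and $\sum_\alpha w_{\alpha\beta}=1$. By repeating the last entry of the list, we can make $N$ arbitrarily large while $U_\beta=F\circ G$ for all but a fixed number of indices. Set $w_{\alpha\beta}=0$ for $\alpha\ge\beta$, and define

$$
W_{\alpha\beta}=\frac{w_{\alpha\beta}}{2N}\quad(\beta\ge1),\qquad W_{\alpha0}=1-\sum_{\beta\ge1}W_{\alpha\beta}\in[\tfrac12,1].
$$

Every region is reachable from region $0$, and every region, including $0$, sends offspring to region $0$. So $W$ is stochastic and primitive. Take $\mu^0=\varepsilon$ and $\mu^\beta=1$ otherwise.

In this appendix and the next, $x^\beta\in\Delta^n$ is the state of region $\beta$, and $y=x^0$. The colonization probabilities in region $\beta$ are $\Pi^\beta(x)=\pi\big(\sum_\alpha W_{\alpha\beta}\Phi(x^\alpha)\big)$. For $\beta\ge1$ they depend only on earlier regions. So the equations $\hat x^0=y$ and $\hat x^\beta=\Pi^\beta(\hat x)$ for $\beta\geq 1$ define a smooth map $\hat x(y)$, and $\Phi(\hat x^\beta(y))=U_\beta(\Phi(y))$. The composition returning to region $0$ is

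$$
g(y):=\Pi^0(\hat x(y))=\pi\Big((1-\zeta)F(G(u))+\zeta\,\tilde G(u)\Big),\qquad u=\Phi(y). \tag{D1}
$$

Here $\tilde G$ is a convex combination of a fixed finite list of cascades, and $\zeta\to0$ as $N\to\infty$. We always take $N$ large enough that $\zeta\le\frac12$.

Let $\underline m=\min_r m^r$, $\bar m=\max_r m^r$ and $M_0=18k\bar m/(\underline m c_0^3)$. If $G$ satisfies (C1) with $M=M_0$, then (D1) gives

$$
\max_i\frac{|g(y)_i|}{|y_i|}\ge\frac{9k\bar m}{\underline m}\quad\text{whenever }0<P(y)\le\sigma_0:=c_0^k\sigma. \tag{D2}
$$

**Perturbed solutions.** For any metacommunity and $\eta\in[0,1)$, an *$\eta$-solution* is a $C^1$ curve in the state space such that

$$
\frac{dx_i^r}{dt}\ge m^r\big[(1-\eta)\Pi_i^r(x)-(1+\eta)x_i^r\big]\quad\text{for all }i,r. \tag{D3}
$$

For $\eta>0$, the solutions of all sufficiently nearby metacommunities are $\eta$-solutions. Because frequencies sum to one, an $\eta$-solution satisfies (1) up to an error $O(\eta)$.

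Also, (D3) implies $dx_i/dt\ge(c_1D^T-c_2I)x_i$ for positive constants $c_1,c_2$. The exponential of this matrix is positive. Hence every $x_i^r(t+1)$ is at least a fixed positive multiple of $|x_i(t)|$. We call this the *spreading estimate*.

**Proposition D.** *Suppose $G$ satisfies (C1) with $M=M_0$, and fix a landscape as above. There are $\eta,\varepsilon_0>0$ such that, for $0<\varepsilon<\varepsilon_0$, every $\eta$-solution of the replication with all strategies initially present has $P(y(t))\ge\sigma_0/2$ for all large $t$. All of its coordinates eventually stay above a positive constant that does not depend on the $\eta$-solution.*

*Proof.* Define $\theta$ by $\theta^{3N+3}=\frac12$. We can write $\Pi^\beta(x)_i=\sum_\alpha C_i^{\alpha\beta}(x)x_i^\alpha$, where each matrix entry is either identically zero or continuous and positive. Choose $\omega>0$ so that $C_i^{\alpha\beta}(x)\ge\theta C_i^{\alpha\beta}(\tilde x)$ whenever $\|x-\tilde x\|\le\omega$. Write $\hat x=\hat x(y(0))$.

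If $\varepsilon=\eta=0$, then $y$ is constant. Induction on $\beta$ shows that $x(t)\to\hat x$, uniformly in the initial state. Choose $T_0$ so that the distance is at most $\omega/2$ for $t\ge T_0$, and so that $1-e^{-\underline mT_0}\ge\theta$. Put $T=2(N+1)T_0$. By Gronwall's inequality, for small $\varepsilon$ and $\eta$ every $\eta$-solution has $\|x(t)-\hat x\|\le\omega$ on $[T_0,T]$. We also require $(1-\eta)/(1+\eta)\ge\theta$ and $e^{-2\varepsilon\bar mT}\ge\theta$.

Rare strategies need a relative estimate. We claim that

$$
x^\beta(t)\ge\theta^{3\beta+1}\hat x^\beta\quad\text{for }(\beta+1)T_0\le t\le T .
$$

For $\beta=0$, this follows from $dy/dt\ge-2\varepsilon\bar m\,y$. If it holds for all $\alpha<\beta$, then $\Pi^\beta(x(t))\ge\theta^{3\beta-1}\hat x^\beta$ on $[\beta T_0,T]$. Integrating (D3) for a time at least $T_0$ loses at most two more factors of $\theta$. This proves the claim.

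Consequently $(1-\eta)\Pi^0(x(t))\ge\frac12g(y(0))$ on $[T/2,T]$. Integrating (D3) in region $0$ gives

$$
y(T)\ge e^{-2\varepsilon\bar mT}\Big(y(0)+\tfrac14\varepsilon\underline mT\,g(y(0))\Big).
$$

Put $s=k\varepsilon\bar mT$. By (D2),

$$
P(y(T))\ge e^{-2s}\big(1+\tfrac94s\big)P(y(0))\quad\text{if }0<P(y(0))\le\sigma_0 .
$$

The factor on the right exceeds one for small $\varepsilon$, and the same estimate holds from any starting time. In all cases, $P(y)$ retains at least a fraction $e^{-2s}$ of its value over a time at most $T$.

The spreading estimate gives $P(y(1))>0$. The values $P(y(1+lT))$ therefore grow geometrically until they exceed $\sigma_0$, and afterwards remain at least $e^{-2s}\sigma_0$. Thus eventually $P(y(t))\ge e^{-4s}\sigma_0\ge\sigma_0/2$, provided $\varepsilon$ is small. Each $|y_i|$ is then bounded below, and the spreading estimate completes the proof. ∎

Propositions C and D prove sufficiency in Theorem 4. With $n=1$, they prove that (a) implies (c) in Theorem 1. Clearly (c) implies (b).

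**Doubly stochastic dispersal.** Take $n=1$, and fix $W$, $\varepsilon$ and $\eta$ as above. Rescaling the columns of $W$ does not change the dynamics. Normalize them to sum to one, and approximate the result by a rational matrix $Q$ with the same zero pattern and column sums. There are positive integers $n_\alpha$ with $\sum_\beta Q_{\alpha\beta}n_\beta=n_\alpha$.

Replace patch $\alpha$ by $n_\alpha$ copies, each sending a fraction $Q_{\alpha\beta}/n_\alpha$ of its offspring to each copy of $\beta$. This dispersal matrix is primitive and doubly stochastic. After a parameter perturbation of size $\omega$, the difference $e$ between two copies of a patch with mortality $m$ satisfies $de/dt=-me+O(\omega)$. So $e$ is eventually $O(\omega)$. From then on, the average of $\Phi$ over the copies equals $\Phi$ of their average up to a factor $1+O(\omega)$ in each coordinate. If the approximation is close and $\omega$ is small, the averages form an $\eta$-solution of the original landscape. Proposition D and the spreading estimate give permanence. This completes the proof of Theorem 1. ∎

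## Appendix E. Global stability

Take $n=1$ and $m=1$, and put $p^*=\Phi(p)$. This is an interior point of $X$, and every cascade fixes it. The eigenvalues of $L=F'(p^*)$ are $0$ and those of $I+J$.

**Proof of Theorem 2(ii).** Suppose $Jv=\lambda v$ with $\lambda>0$ and $v\ne0$. In any landscape, perturbations of the uniform state of the form $(z^rv)_r$ obey the linearized equation

$$
\frac{dz}{dt}=\operatorname{diag}(m^r)\big((1+\lambda)Q-I\big)z,\qquad Q_{rs}=\frac{d_{sr}}{\sum_{s'}d_{s'r}} .
$$

This matrix has nonnegative off-diagonal entries and positive row sums, so it has a positive eigenvalue. ∎

**Proof of Theorem 2(i).** By assumption, and since $J$ is nonsingular, $L$ has no eigenvalue in $[1,\infty)$.

**Step 1: a cascade that repels from the boundary and contracts near $p^*$.** If $\lambda\notin[0,\infty)$, then $0$ is a convex combination of finitely many powers of $\lambda$. Multiplying the corresponding polynomials, and including a factor $z$, gives a polynomial $\psi(z)$ with nonnegative coefficients $\psi_l$, with $\psi(0)=0$ and $\psi(1)=1$, that vanishes at all eigenvalues of $L$ outside $[0,1)$. Let $H=\sum_l\psi_lF^l$, where powers of maps denote iterates.

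The cascade $H$ changes each coordinate by a bounded factor. By Proposition C, there are therefore a cascade $G_0$ and $\sigma_1>0$ such that $G_0\circ H$ satisfies (C1) with $M=2^{k+1}$ and $\sigma=\sigma_1$. Put $R=\frac12(\mathrm{id}+G_0\circ H)$. Then

$$
P(R(u))\ge2^{-k}P(u)\ \text{ always},\qquad P(R(u))\ge2P(u)\ \text{ if }P(u)\le\sigma_1 . \tag{E1}
$$

So $R^t$ maps any compact subset of $X\setminus X_0$ into $Y_0=\{P\ge2^{-k}\sigma_1\}$ for all large $t$.

The matrix $G_0'(p^*)$ is a polynomial in $L$ whose coefficients are nonnegative and sum to one. Hence the eigenvalues of $R'(p^*)$ lie in $[\frac12,1)$. Choose a norm and a closed ball $O\subset X$ centered at $p^*$ on which $R$ contracts distances to $p^*$ by a fixed factor less than one. As $X$ is bounded, there is $C_0$ such that

$$
\|R^t(u)-p^*\|\le C_0\|u-p^*\|\quad\text{for all }u\in X,\ t\ge0 .
$$

**Step 2: contraction on compact sets.** For $u\in X\setminus X_0$, the map $(1-\delta)F+\delta u$ has a fixed point $z_\delta\in K(u)$. Its coordinates are positive, so $B_i(z_\delta)\le1/(1-\delta)$ for all $i$. A limit point $z$ as $\delta\to0$ is a fixed point of $F$ with all $B_i(z)\le1$. Then $\pi(z)$ is a Nash equilibrium, so $z=p^*$. Thus $p^*\in K(u)$.

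By compactness, there are cascades $G_1,\dots,G_l$ such that each point of $Y_0$ is sent into $O$ by at least one of them. Choose a concentric ball $O_1$, of at most half the radius, that all of them map into $O$. For large $t$, the cascades $S_a=R^t\circ G_a$ preserve both $Y_0$ and $O_1$, and each point of $Y_0$ is sent into $O_1$ by at least one $S_a$.

Consider the $l^\nu$ compositions of $\nu$ of these cascades. For a given point of $Y_0$, the fraction that fail to send it into $O_1$ is at most $(1-1/l)^\nu$. For large $\nu$, the average $S$ of these compositions therefore maps $Y_0$ into $O$.

Now let $Y\subset X\setminus X_0$ be compact and let $s>0$. For large $t$, the Lipschitz map $S\circ R^t$ sends $Y$ into $O$. Following it by a high power of $R$ gives a cascade $G_*$ with

$$
\|G_*(u)-p^*\|\le s\|u-p^*\|\quad\text{on }Y. \tag{E2}
$$

**Step 3: the landscape.** Use the Euclidean norm on $\Delta$, and let $C_1$ be the product of Lipschitz constants for $\Phi$ and $\pi\circ F$. Choose $s\in(0,1)$ with $s(1+C_0)C_1\le\frac14$, and then $t$ with $s2^{t/k}\ge M_0$. By (E1), there is $\sigma>0$ such that $P(R^t(u))\ge2^tP(u)$ when $P(u)\le\sigma$. Decrease $\sigma$ so that $\sigma_0=c_0^k\sigma<P(p)$.

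Let $Y=\Phi(\{y:P(y)\ge\sigma_0/2\})$, and take $G_*$ from (E2). The cascade

$$
G=(1-s)G_*+sR^t
$$

satisfies (C1) with $M=M_0$ and this $\sigma$, because of its second term. On $Y$ it satisfies $\|G(u)-p^*\|\le s(1+C_0)\|u-p^*\|$. In (D1), the map $\zeta(\tilde G-F\circ G)$ vanishes at $p^*$ and has Lipschitz constant $O(\zeta)$. For large $N$, which we now fix, it follows that

$$
\|g(y)-p\|\le\tfrac12\|y-p\|\quad\text{whenever }P(y)\ge\sigma_0/2 . \tag{E3}
$$

By Proposition D, for small $\varepsilon$ this landscape is robustly permanent, and (E3) eventually applies along every solution containing all strategies.

**Step 4: convergence.** For $\beta\ge1$ let $e^\beta=x^\beta-\hat x^\beta(y)$, with $y=y(t)$. Then

$$
\dot e^\beta=-e^\beta+O\Big(\|\dot y\|+\sum_{1\le\alpha<\beta}\|e^\alpha\|\Big),\qquad
\dot y=\varepsilon\big(g(y)-y+O(\|e\|)\big),
$$

with constants independent of $\varepsilon$. Let $Z=\limsup\|y-p\|$ and $E=\limsup\|e\|$ as $t\to\infty$. Induction on $\beta$ bounds $E$ by a constant times $\limsup\|\dot y\|$. Together with the second equation and (E3), this yields

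$$
E\le C\varepsilon(Z+E),\qquad Z\le\tfrac12Z+CE . \tag{E4}
$$

For small $\varepsilon$, these inequalities force $Z=E=0$. Since $\hat x^\beta(p)=p$, the solution converges to the uniform state.

Finally, suppose the linearization in the coordinates $(y-p,e)$ has an eigenvalue $z$ with $\operatorname{Re}z\ge0$. Let $Z$ and $E$ now be the norms of the two parts of an eigenvector. We have $|z+1|\ge1$ and $|z+\varepsilon|\ge\varepsilon$, and (E3) gives $\|g'(p)\|\le\frac12$. The linearized equations therefore imply (E4) again. For small $\varepsilon$ the eigenvector vanishes, which is a contradiction. ∎

## Appendix F. Random landscapes

Fix a finite set $\Omega\subset\mathbb Z^2$, a rational stochastic matrix $Q$ on $\Omega$, positive rationals $(\mu^r)_{r\in\Omega}$ and a rational $\omega>0$. Consider the three events

$$
|m^r-\mu^r|<\omega\quad\text{and}\quad|\kappa(r-s)\xi_{sr}-Q_{sr}|<\omega\qquad\text{for all }r,s\in\Omega,
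$$

$$
\sum_{s\in\Omega}\sum_{r\notin\Omega}\kappa(r-s)\xi_{sr}<\omega,
$$

$$
\sum_{s\notin\Omega}\ \sum_{r\in\Omega}\frac{\kappa(r-s)\xi_{sr}}{\kappa(0)\xi_{ss}}<\omega .
$$

They involve disjoint sets of variables, and the first has positive probability. Each of the other two concerns a sum, with finite mean, of independent nonnegative variables whose supports contain zero. (In the third, group the terms by $s$.) Such a sum is less than $\omega$ with positive probability: bound a tail by Markov's inequality, and require the finitely many remaining terms to be small.

The intersection of the three events thus has positive probability. By the ergodic theorem for the shift on $\mathbb Z^2$, almost surely it occurs at a set of translates of $\Omega$ with positive density. There are countably many choices of $(\Omega,Q,\mu,\omega)$, so almost surely this holds for all of them. Fix such a realization.

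Let $A$ satisfy (a). Take a landscape $W$, its mortalities and its tolerance $\eta$ from Proposition D with $n=1$. Identify its patches with a set $\Omega$, and choose $Q$ and $\mu$ within $\omega$ of its parameters. Suppose the three events occur at a translate of $\Omega$ contained in $\Lambda_L$. Within this translate, $d_{sr}=W_{sr}+O(\omega)$, and the fractions entering from outside sum to less than $\omega$. These bounds are uniform in $L$.

For a patch in the translate, the numerator of $\Pi_i^r$ is therefore at least $1-O(\omega)$ times its value in the designed landscape. The denominator is at most $1+O(\omega)$ times its value there. For small $\omega$, the restriction to the translate of any solution on $\Lambda_L$ is an $\eta$-solution of the designed landscape. This remains true after a small perturbation of the parameters.

If all strategies are initially present somewhere in $\Lambda_L$, then all are present in the translate at time one. By Proposition D, their frequencies there eventually stay above a constant that is independent of $L$ and of the translate. For all large $L$, these translates cover a fraction of $\Lambda_L$ that is bounded away from zero. This gives the bound on spatial averages, and the spreading estimate on $\Lambda_L$ gives robust permanence. ∎
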